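\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,fullpage}
\numberwithin{equation}{section}
\def\e{\epsilon}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Sampling Entropy, Measurement Accuracy and Fourier Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $N(\e,\delta,Q)$ be the least number of normalized, non-adaptive linear measurements that determine every $f\in Q$ up to $\e$ in $L^2$, when each measurement carries an arbitrary error of size at most $\delta$. Batenkov, Friedland and Yomdin asked how large $\delta$ may be if this number is to stay of the order of the Kolmogorov entropy. For piecewise $C^k$ functions, $k\ge2$, we show that the threshold is $\e^{2-1/(2k)}$ in one variable and $\e^{2+1/k}$ in two. In two variables we also find the cost of larger errors. For $\delta\le c\e^{1+1/k}$ we determine $N$ up to constant factors: as $\delta$ increases, $N$ grows successively like $\delta^0,\delta^2,\delta^4$, and then like $\delta^{r(r+1)}$ for $2\le r<k$. For $\delta\le c\e$ we determine the order of $\log N$. The upper bounds are deterministic. The lower bounds allow random measurements, and the exponents $r(r+1)$ come from Fourier restriction to the moment curve.
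\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the relation between the number of linear measurements of a piecewise smooth function and their accuracy. A measurement of $f$ is a scalar product $\langle f,v\rangle$ in real $L^2$, with $|v|_2\le1$. All the vectors $v$ are chosen before any data are seen.

Batenkov, Friedland and Yomdin \cite{BFY} bound the number of exact random measurements needed to reconstruct $f\in Q$ with accuracy $\e$ by a multiple of the Kolmogorov entropy $H(\e/6,Q)$. In Remark 3.1 and in Question 3 of Section 5 they estimate that their method tolerates measurement errors of order $\e^{3/2}$, and ask for the true order. We answer this question for their main example, in one and two variables.

\begin{definition}\label{def.N}
Data $(y_1,\dots,y_N)$ are admissible for $f$ if $|y_i-\langle f,v_i\rangle|\le\delta$ for all $i$. A sampling scheme consists of vectors $v_1,\dots,v_N$ of norm at most one and a map $\R^N\to L^2$. It succeeds on $f$ if it sends all data admissible for $f$ to within $\e$ of $f$.

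The number $N(\e,\delta,Q)$ is the least $N$ for which some scheme succeeds on every $f\in Q$. For $0<p<1$, the number $N_p(\e,\delta,Q)$ is the least $N$ for which some random scheme succeeds on each fixed $f\in Q$ with probability at least $p$.
\end{definition}

All maps are assumed measurable. The law of a random scheme is arbitrary and may depend on $Q,\e,\delta$. In particular, $N_p\le N$.

Fix an integer $k\ge2$ and numbers $0<\rho\le\frac12$, $K\ge1$. Let $T^n=(\R/2\pi\Z)^n$.

\begin{definition}\label{def.PC}
The class $PC^k(2)$ consists of the functions $f$ on $T^2$ which, on each disc of radius $\rho$ and in suitable orthonormal coordinates with origin at its center, have the form
\begin{equation}\label{local}
f(x,y)=f_0(x,y)+f_1(x,y)\,\mathbf 1_{\{y<g(x)\}} .
\end{equation}
Here $f_0,f_1\in C^k(\R^2)$ and $g\in C^k(\R)$ have all derivatives of orders $0,\dots,k$ bounded by $K$. The class $PC^k(1)$ on $T^1$ is defined in the same way, without the variable $x$.
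\end{definition}

This is a local form of \cite[Definition 4.1]{BFY}. We call the graph of $g$ an edge. For $n=1,2$ one has $H(\e,PC^k(n))\asymp\e^{-n/k}$, as for smooth functions \cite[Theorem 4.2]{BFY}. Throughout, $\e$ is sufficiently small, and all constants, including those in $\lesssim$ and $\asymp$, depend only on $k,\rho,K,p$.

To state the main result, put
\begin{equation}\label{exponents}
\begin{gathered}
q_0=2,\quad \Delta_0=\e^{2+1/k};\qquad q_1=4,\quad\Delta_1=\e^{2+1/(2k)};\\
q_r=r(r+1),\quad \Delta_r=\e^{1+2/r}\qquad(r\ge2).
\end{gathered}
\end{equation}

\begin{theo}\label{main}
Let $k\ge2$, $Q=PC^k(2)$, and let $N$ stand for either $N(\e,\delta,Q)$ or $N_p(\e,\delta,Q)$. There is $c>0$ such that:

\noindent{\rm(a)} For $0\le\delta\le c\e^{1+1/k}$,
\begin{equation}\label{formula}
N\asymp\e^{-2/k}\Bigl(1+\sum_{r=0}^{k-1}(\delta/\Delta_r)^{q_r}\Bigr).
\end{equation}

\noindent{\rm(b)} For $0\le\delta\le c\e$,
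$$
\log N\asymp\log(1/\e)+\delta^2\e^{-2-2/k}.
$$
Both lower bounds hold for every $\delta\ge0$.
\end{theo}

Thus there are $k+1$ polynomial regimes, followed by an exponential one. Up to constants, the polynomial regimes are as follows.
$$
\begin{array}{l|l}
\text{size of the errors}&N/H(\e,Q)\\ \hline
\delta\le\e^{2+1/k}&1\\
\e^{2+1/k}\le\delta\le\e^2&(\delta/\e^{2+1/k})^2\\
\e^2\le\delta\le\e^{2-1/k}&(\delta/\e^{2+1/(2k)})^4\\
\e^{2-1/k}\le\delta\le\e^{4/3}\quad(k\ge3)&(\delta/\e^2)^6\\
\e^{1+1/r}\le\delta\le\e^{1+1/(r+1)}\quad(3\le r<k)&(\delta/\e^{1+2/r})^{r(r+1)}
\end{array}
$$
In one variable the jumps have no shape, and the answer is simpler.

\begin{theo}\label{main1}
Let $k\ge2$ and $Q=PC^k(1)$. There is $c>0$ such that, for $0\le\delta\le c\e^{1+1/(2k)}$,
$$
N(\e,\delta,Q)\asymp N_p(\e,\delta,Q)\asymp\e^{-1/k}+\delta^2/\e^4 .
$$
The lower bound holds for every $\delta\ge0$.
\end{theo}

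Consequently, {\it $O(H(\e,Q))$ measurements suffice exactly when $\delta=O(\e^{2-1/(2k)})$ in one variable, and exactly when $\delta=O(\e^{2+1/k})$ in two.} Both requirements are stricter than $\delta=O(\e^{3/2})$. At $\delta=c\e^{3/2}$ the number of measurements is of order $\e^{-1}$ in one variable and $\e^{-3-2/k}$ in two. The discrepancy with \cite[Remark 3.1]{BFY} comes from the linear approximation rate $d^{-1}$ assumed there. Already for a step function, the $L^2$ error of the $d$-th Fourier sum is of order $d^{-1/2}$.

The lower bounds are proved in Section \ref{sec.lower}, and the upper bounds in Sections \ref{sec.upper} and \ref{sec.other}.

\subsection{Some references}

For the general theory of recovery under bounded errors see \cite{Pla}. Noisy non-linear measurements are compared with entropy numbers in \cite{KNPU}. Linear and non-linear acquisition of step functions are compared in \cite{ESY}, and reconstruction from Fourier coefficients at the smooth rate is obtained in \cite{Bat}. We know of no earlier determination of the joint dependence on $\e$ and $\delta$ for these classes, optimized over all normalized linear measurements.

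Several ingredients are borrowed. The model \eqref{local} and the perturbation of an edge by independent bumps are standard in statistics \cite{KoT}. Bounding the entropy of rounded signed sums is the entropy method of discrepancy theory, which goes back to Beck and Spencer; see \cite{Spe}. Lemma \ref{average} follows from Drury's theorem \cite{Dru} by the usual argument for Strichartz-type estimates (compare \cite{Str}). Our measurements are supported near polynomial arcs, in the spirit of curvelets \cite{CD} and surflets \cite{CWBB}.

\section{Drury's restriction theorem}

We use the following case of the theorem of Drury \cite{Dru}; see also \cite{Sto}.

\begin{theo}\label{drury}
For $r\ge2$ and compactly supported $F\in L^2(\R)$, the function
$$
E_rF(a_1,\dots,a_r)=\int F(x)e^{i(a_1x+\dots+a_rx^r)}dx
$$
satisfies $\|E_rF\|_{L^{r(r+1)}(\R^r)}\le C_r|F|_2$.
\end{theo}

For $r=1$ and $F$ supported in an interval $I$, the Hausdorff--Young and H\"older inequalities give
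\begin{equation}\label{HY}
\|E_1F\|_{L^4(\R)}\lesssim|I|^{1/4}|F|_2 .
\end{equation}
These estimates limit the number of thin curved strips on which a single measurement can have a large integral. Write $P_a(x)=\sum_ja_jx^j$.

\begin{lemma}\label{average}
Let $V\in L^2(\R^2)$, let $I$ be a bounded interval, $t>0$ and $0\le r<k$. For $a=(a_0,\dots,a_r)$ put
$$
AV(a)=\int_I\int_0^tV(x,P_a(x)+y)\,dy\,dx .
$$
Then
$$
\|AV\|_{L^{q_r}(\R^{r+1})}\lesssim|V|_2\cdot
\begin{cases}t|I|^{1/2},&r=0,\\ t|I|^{1/4},&r=1,\\ t^{1/2+1/r},&r\ge2.\end{cases}
$$
\end{lemma}

\begin{proof}
For $r=0$ use the Minkowski and Cauchy--Schwarz inequalities. Let $r\ge1$ and $q=q_r$. By density we may take $V$ smooth and compactly supported. Let $V_\xi(x)$ be the Fourier transform of $V$ in $y$, multiplied by $\mathbf 1_I(x)$. The Fourier transform of $AV$ in $a_0$ equals
$$
\mu(\xi)\,E_rV_\xi(\xi a_1,\dots,\xi a_r),\qquad \mu(\xi)=\int_0^te^{i\xi y}dy,
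$$
and $|\mu(\xi)|\le\min(t,2/|\xi|)$. Apply the Sobolev inequality $\|F\|_q\lesssim\bigl\||\xi|^{1/2-1/q}\hat F\bigr\|_2$ in the variable $a_0$. Then use Minkowski's inequality, and rescale $a_1,\dots,a_r$. This gives
$$
\|AV\|_q^2\lesssim\int|\xi|^{1-2(r+1)/q}\,|\mu(\xi)|^2\,\|E_rV_\xi\|_q^2\,d\xi .
$$
For $r=1$ the weight in this integral is at most $t^2$. For $r\ge2$ it is $|\xi|^{1-2/r}|\mu(\xi)|^2\lesssim t^{1+2/r}$. Now apply \eqref{HY} or Theorem \ref{drury}, and Plancherel's theorem.
\end{proof}

\section{Entropy meets Fourier Restriction}\label{sec.lower}

Here we prove all the lower bounds. Fix a random scheme with $N$ measurements that succeeds on each $f\in PC^k(n)$ with probability at least $p$.

\subsection{Exact measurements}

Exact data are admissible for every $\delta$, and a standard volume argument gives
\begin{equation}\label{base}
N\gtrsim\e^{-n/k}.
\end{equation}
Indeed, fix a small $\kappa>0$. There are an even $M\asymp\e^{-n/k}$ and disjointly supported smooth bumps $\psi_1,\dots,\psi_M$ of norm $\e/(\kappa\sqrt M)$, such that $\sum\xi_j\psi_j\in PC^k(n)$ for all $\xi\in[-1,1]^M$. Success determines $\xi$ up to Euclidean distance $\kappa\sqrt M$.

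If $N\le M/2$, the data depend only on the projection of $\xi$ to some subspace of dimension $M/2$. The set of successful $\xi$ projects into a ball of radius $\sqrt M$, and its fibers lie in balls of radius $\kappa\sqrt M$. So its volume is at most $(C\kappa)^{M/2}$, with $C$ absolute. For $\kappa\le1/C$, a uniformly random $\xi$ is recovered with probability at most $2^{-M}<p$. This proves \eqref{base}. From now on $\delta>0$.

\subsection{Two variables}

{\it 1. A random edge.} Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$, and $\zeta\in C_c^\infty(-2,2)$ equal to $1$ on $[0,1]$. With small constants $\alpha,c_1>0$ put
$$
m=\lfloor c_1\e^{-2/k}\rfloor,\quad t=\alpha m^{-k},\quad I_j=\Bigl[\frac{j-1}m,\frac jm\Bigr],\quad\varphi_j(x)=t\varphi(mx-j+1).
$$
Choose $a\in[-\alpha,\alpha]^k$ and $\sigma\in\{-1,1\}^m$ uniformly, independently of each other and of the scheme. Let $f_{a,\sigma}$ be the indicator of the set
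$$
-2<y<\zeta(x)P_a(x)+\sum_{j=1}^m\frac{1+\sigma_j}2\,\varphi_j(x).
$$
Take $\alpha$ so small that all these functions belong to $PC^k(2)$. Then take $c_1$ so small that $t\int\varphi\ge32\e^2$. Note that $t\asymp\e^2$.

Changing $\sigma_j$ changes $f_{a,\sigma}$ on the set
$$
B_j(a)=\{x\in I_j,\ 0\le y-P_a(x)<\varphi_j(x)\},
$$
of area at least $32\e^2/m$. Suppose that $a$ and an $\e$-approximation of $f_{a,\sigma}$ are known. The nearest function $f_{a,\hat\sigma}$ to this approximation is within $2\e$ of $f_{a,\sigma}$. Hence $\hat\sigma$ differs from $\sigma$ in at most $m/8$ places.

\smallskip
{\it 2. The sensitivity of one measurement.} For $|v|_2\le1$ we have
\begin{equation}\label{affine}
\langle f_{a,\sigma},v\rangle=b_v(a)+\frac12\sum_j\sigma_j\int_{B_j(a)}v,
\end{equation}
where $b_v(a)$ does not depend on $\sigma$. Put $Z_v(a)=\bigl(\sum_j(\int_{B_j(a)}v)^2\bigr)^{1/2}$. We claim that
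\begin{equation}\label{Z}
Z_v(a)\lesssim\e^{1+1/k},\qquad (\mathbb E_aZ_v^{q_r})^{1/q_r}\lesssim\Delta_r\quad(0\le r<k).
\end{equation}
The first bound follows from Cauchy--Schwarz, since the sets $B_j(a)$ are disjoint and have area at most $t/m$.

For the second, let $V_j$ equal $|v|$ on $I_j\times[-\pi,\pi]$ and vanish on the rest of $\R^2$. Condition on $a_{r+1},\dots,a_{k-1}$. These terms of $P_a$ can be absorbed in a shear of $V_j$, which preserves its norm. The remaining coefficients have a bounded density. Since $t\asymp\e^2$ and $|I_j|\asymp\e^{2/k}$, Lemma \ref{average} gives
$$
\Bigl(\mathbb E_a\Bigl|\int_{B_j(a)}v\Bigr|^{q_r}\Bigr)^{2/q_r}\lesssim\Delta_r^2|V_j|_2^2 .
$$
Sum over $j$, using the triangle inequality in $L^{q_r/2}$ and $\sum_j|V_j|_2^2\le1$. This proves \eqref{Z}.

\smallskip
{\it 3. Rounding.} Let $Y_v$ be a nearest integer to $(\langle f_{a,\sigma},v\rangle-b_v(a))/\delta$. Then $b_v(a)+\delta Y_v$ is an admissible value of the measurement. Fix $a$. By \eqref{affine} and Hoeffding's inequality,
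$$
\mathbb P_\sigma\{|Y_v|\ge\nu\}\le2\exp\bigl(-\nu^2\delta^2/(2Z_v^2)\bigr),\qquad\nu=1,2,\dots .
$$
Use $x\ln(1/x)\le1-x$ for the probability of the value $0$, and $x\ln(1/x)\le\sqrt x$ for the other values. The Shannon entropy of $Y_v$ then satisfies
\begin{equation}\label{theta}
\operatorname{Ent}(Y_v)\lesssim\theta(Z_v/\delta),\qquad \theta(u)=\sum_{\nu\ge1}e^{-\nu^2/(4u^2)},\quad\theta(0)=0.
\end{equation}

\smallskip
{\it 4. Counting information.} Fix $a$ and a realization of the scheme, and give it the rounded data. Then $\hat\sigma$ is a function of $Y=(Y_{v_1},\dots,Y_{v_N})$. Let $p'$ be the probability that $\hat\sigma$ and $\sigma$ differ in at most $m/8$ places. By Hoeffding's inequality, a Hamming ball of radius $m/8$ has at most $2^me^{-m/4}$ points. As in Fano's inequality, it follows that $\operatorname{Ent}(\sigma\mid Y)\le\ln2+m\ln2-p'm/4$. Therefore
$$
\sum_i\operatorname{Ent}(Y_{v_i})\ge\operatorname{Ent}(\sigma)-\operatorname{Ent}(\sigma\mid Y)\ge p'm/4-\ln2 .
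$$
By Step 1, the mean of $p'$ over $a$ and the scheme is at least $p$. The scheme is independent of $a$, so \eqref{theta} yields
\begin{equation}\label{info}
N\sup_{|v|_2\le1}\mathbb E_a\theta(Z_v/\delta)\gtrsim m .
\end{equation}

For $q\ge2$ we have $\theta(u)\le C_q\sum_\nu(u/\nu)^q\le2C_qu^q$. Thus \eqref{Z} and \eqref{info} give $N\gtrsim m(\delta/\Delta_r)^{q_r}$ for each $r<k$. Together with \eqref{base}, this is the lower bound in Theorem \ref{main}(a).

For $u\le1$ we also have $\theta(u)\lesssim e^{-1/(4u^2)}$. The first bound in \eqref{Z} therefore gives $N\gtrsim m\exp(c\delta^2\e^{-2-2/k})$ when $\delta\ge C\e^{1+1/k}$. For smaller $\delta$ the same bound follows from \eqref{base}. This is the lower bound in Theorem \ref{main}(b). $\square$

\subsection{One variable}

Put $f_x=\mathbf 1_{[-2,x]}$, $L=\lceil2/p\rceil$ and $t=5L\e^2$. Choose $x$ uniformly in $[0,1]$. The $L$ functions $f_{x+5j\e^2}$, $1\le j\le L$, are more than $2\e$ apart. Since $\mathbb E_x(\int_x^{x+t}|v_i|)^2\le t^2$, the exact data of $f_x$ are admissible for all of them, except with probability at most $Nt^2/\delta^2$. When they are, the scheme succeeds on at most one of the $L$ functions. Hence $p\le1/L+Nt^2/\delta^2$, and $N\gtrsim\delta^2/\e^4$. With \eqref{base}, this is the lower bound in Theorem \ref{main1}. $\square$

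\section{Sampling along the Edges}\label{sec.upper}

In this section we prove the upper bound in Theorem \ref{main}(a). Put
$$
h=\e^{2/k},\qquad s=\e^{1/k}.
$$

We first localize. Cover $T^2$ by finitely many discs of a small fixed radius. Attach to each disc three orthonormal frames, rotated through $0,\pi/3,2\pi/3$. Since $k\ge2$, the tangent to an edge turns by less than $\pi/12$ near such a disc. So in at least two of the frames it stays at an angle at least $\pi/12$ from the vertical. By the implicit function theorem, any two members of $PC^k(2)$ therefore have the form \eqref{local} near the disc in one common frame, with a larger constant, still denoted $K$.

We take measurements in all these frames. After a fixed dilation, it is thus enough to treat functions of the form \eqref{local} on $[-2,2]^2$, with measurements supported there, and to bound the error on $[-1,1]^2$.

\begin{proposition}\label{upper}
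Let $0<\ell\le h$, $\e^2\le w\le1$ and $\delta=\e^2\sqrt{\ell/w}$. Put
$$
D(\ell,w)=\prod_{j=0}^{k-1}\max(1,\ell^j/w).
$$
There are $O(D(\ell,w)/h)$ unit vectors $v$ supported in $[-2,2]^2$ with the following property. If $f,\tilde f$ have the form \eqref{local} and $|\langle f-\tilde f,v\rangle|\le3\delta$ for all these $v$, then $\|f-\tilde f\|_{L^2([-1,1]^2)}\lesssim\e$.
\end{proposition}

Note that $\delta\le\e s$. In this section ``polynomial'' means a polynomial of total degree less than $k$.

\medskip
\noindent{\bf I. Preprocessing.}

\smallskip
1. {\it Windows.} A window of scale $t$ over a base $I=[x_1,x_1+|I|]$, where $|I|^k\le t$, is a set
$$
W=\{x\in I,\ |y-P(x)|\le2\tau\}\subset[-2,2]^2,\qquad\tau=8Kt,
$$
where
$$
P(x)=\sum_{j<k}a_j(x-x_1)^j,\qquad|a_j|\le K,\qquad a_j\in\frac{\tau}{4k|I|^j}\Z .
$$
The coordinates $X=(x-x_1)/|I|$, $Y=(y-P(x))/\tau$ identify $W$ with $S=[0,1]\times[-2,2]$.

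\smallskip
2. {\it Test functions.} Divide $S$ into squares of side $1/L$, called cells. The integer $L=L(k,K)$ is chosen in Lemma \ref{window}. Let $\Pi$ be the orthogonal projection of $L^2(S)$ onto the functions that are polynomial on each cell. Fix an orthonormal basis $\Psi$ of the orthogonal complement of the polynomials in the range of $\Pi$. For $\psi\in\Psi$, let $\psi_W$ be $\psi$ transferred to $W$ and extended by zero.

\smallskip
3. {\it Stacks.} Group the windows with a given base and scale according to $a_1,\dots,a_{k-1}$ and the residue of $a_0$ modulo $4\tau$. The windows in one group are vertical translates with disjoint interiors. Given an integer $J$, split each group into as few stacks as possible, each of at most $J$ windows. For a stack $\mathcal S$ take the unit vectors
$$
v=(|\mathcal S|\,|I|\tau)^{-1/2}\sum_{W\in\mathcal S}\psi_W,\qquad\psi\in\Psi .
$$
For one base and one scale, their number is at most a constant times
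\begin{equation}\label{count}
\Bigl(1+\frac1{tJ}\Bigr)\prod_{j=1}^{k-1}\max(1,|I|^j/t).
\end{equation}

\smallskip
4. {\it Measurements.} We use three families. Below, $i=0,1,\dots$, and $C_1,C_2$ are large constants.
\begin{itemize}
\item[(A)] An orthonormal basis of the polynomials on each square of the grid $s\Z^2$ inside $[-2,2]^2$.
\item[(B)] The stacks of scales $t=2^ih\le C_1s$, with $|I|=t$, $x_1\in t\Z$ and $J=\lceil wh^{1/2}t^{-3/2}\rceil$.
\item[(C)] The stacks of scales $t=2^iw_0\le C_2h$, with $|I|=\ell$, $x_1\in h\Z$ and $J=\lceil w/w_0\rceil$. Here $w_0=\min(w,h)\ge\e^2$.
\end{itemize}

Family (A) has $O(1/h)$ members. By \eqref{count}, the size of (B) is at most a constant times
$$
\sum_t\Bigl(\frac1t+\frac1{w\sqrt{ht}}\Bigr)\lesssim\frac1{hw}\le\frac{D(\ell,w)}h.
$$
In (C) we have $tJ\ge2^iw$, and the number of scales is $O(1+\log(h/w_0))=O(1/w)$. The product in \eqref{count} is at most $wD(\ell,w)$: if $w\le h$ then $t\ge w$, and otherwise the product equals $1$. So (C) also has $O(D(\ell,w)/h)$ members.

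\medskip
\noindent{\bf II. Reconstruction.}

\smallskip
Fix a dense sequence in the class. Output its first member $\tilde f$ whose measurements agree with the data to within $2\delta$. Then $z=f-\tilde f$ satisfies $|\langle z,v\rangle|\le3\delta$ for all our vectors. Only this property is used below.

Let $g,\tilde g$ define the two edges, and let $\chi,\tilde\chi$ be the indicators of the regions below them. We can write
$$
z=u_0+u_1\chi+b(\chi-\tilde\chi),
$$
where $u_0,u_1,b$ have bounded $C^k$ norms. Put
$$
d=g-\tilde g,\qquad G(x)=\int_{\tilde g(x)}^{g(x)}b(x,y)^2\,dy .
$$
The function $G$ also has bounded $C^k$ norm. It accounts for the error between the edges.

For a given base and scale, round the Taylor coefficients of $g$ at $x_1$ towards zero. We obtain a polynomial $P$ as in Step 1, with $|g-P|\le\tau/4+K|I|^k\le\tau/2$ on $I$. We call its window fitted. All the fitted windows used below are within $O(s)$ of $[-1,1]^2$, and so lie in $[-2,2]^2$.

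\begin{lemma}\label{window}
Let $W$ be a fitted window in {\rm(B)} or {\rm(C)}, with parameters $I,t,J$, and suppose that $|d|\le\tau/2$ on $I$. Put
$$
\eta=\delta\sqrt{\frac J{|I|t}}+J(|I|+t)^k .
$$
Then:

\noindent{\rm(i)} $\min_I|G|\lesssim t\eta$.

\noindent{\rm(ii)} If $\max_I|d|\ge t$, then $\max_I|G|\lesssim t\eta^2$.
\end{lemma}

\begin{proof}
In the coordinates of any window of the stack, each of $u_0,u_1,b$ is uniformly within $O((|I|+t)^k)$ of a polynomial. This follows from Taylor's formula in the variables $x$ and $y-P(x)$.

Both edges lie in the part $|Y|\le1$ of $W$. So on each of the other windows of the stack, $z$ equals $u_0$ or $u_0+u_1$. Its scalar product in $L^2(S)$ with any $\psi\in\Psi$ is then $O((|I|+t)^k)$. Subtract these contributions from the measurements of the stack. In the coordinates of $W$ we obtain $\langle z,\psi\rangle_{L^2(S)}=O(\eta)$ for all $\psi\in\Psi$. The range of $\Pi$ has fixed finite dimension, so
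$$
\Pi z=R+O(\eta)\quad\text{uniformly on }S
$$
for some polynomial $R$.

Let $F$ be one of the four smooth branches $u_0$, $u_0+u_1$, $u_0+u_1+b$, $u_0-b$ of $z$. If $z=F$ on a whole cell, the polynomial approximating $F$ differs from $R$ by $O(\eta)$ on this cell, and hence on $S$. Thus
\begin{equation}\label{branch}
F=R+O(\eta)\quad\text{on }S.
\end{equation}
A top cell and a bottom cell give $u_0=R+O(\eta)$ and $u_1=O(\eta)$.

Let $b^*$ be the polynomial approximating $b$. It is bounded on $S$, and
$$
\int_Sb(\chi-\tilde\chi)b^*=\int_S(\Pi z-u_0-u_1\chi)b^*=O(\eta).
$$
Replacing $b^*$ by $b$ on the left costs $O(\eta)$. Hence $(|I|\tau)^{-1}\int_IG=O(\eta)$, and the mean value theorem gives (i).

In the coordinates of $W$, the edges are graphs of functions on $[0,1]$ bounded by $1$. Their $k$-th derivatives are at most $K|I|^k/\tau\le1$ in absolute value. So their Lipschitz constants are bounded in terms of $k$. Under the assumption of (ii), the graphs are at least $1/(8K)$ apart at some point. If $L=L(k,K)$ is large enough, a whole cell lies between them. Applied to this cell, \eqref{branch} gives $b=O(\eta)$ on $S$. This proves (ii).
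\end{proof}

\noindent{\bf Proof of Proposition \ref{upper}.} We show that $\int_{-1}^1z(x_0,y)^2dy\lesssim\e^2$ for every $x_0\in[-1,1]$.

Suppose that $z$ equals one of its smooth branches on a square of (A). Since $\delta/s\le\e=s^k$, Taylor's formula shows that this branch is $O(\e)$ within distance $O(s)$ of the square. The edges are $K$-Lipschitz. So each point of $[-\frac32,\frac32]^2$ on or above both edges is within $O(s)$ of a square lying above both. The same holds below both edges. It also holds for the points over $x_0$ between the edges, provided that $|d(x_0)|>C_1s$ and $C_1$ is large.

This settles the claim, unless $|d(x_0)|\le C_1s$ and the vertical segment between the edges over $x_0$ meets $[-1,1]^2$. In that case $u_0$ and $u_1$ are $O(\e)$ on the segment, and
\begin{equation}\label{slice}
\int_{-1}^1z(x_0,y)^2dy\lesssim\e^2+|G(x_0)| .
\end{equation}
It remains to prove that $|G(x_0)|\lesssim\e^2$.

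\smallskip
{\it Case 1: $|d(x_0)|>h$.} Take the scale of (B) with $t<|d(x_0)|\le2t$, and a base containing $x_0$. On this base $|d|\le2t+2Kt\le\tau/2$. Lemma \ref{window}(ii) and $J\le1+wh^{1/2}t^{-3/2}$ give
$$
|G(x_0)|\lesssim\frac{\delta^2J}t+J^2t^{2k+1}
\lesssim\frac{\delta^2}h+\frac{\delta^2w}{h^2}+t^{2k+1}+ht^{2k-2}.
$$
Each term is $O(\e^2)$, because $\delta^2\le\e^2h$, $\delta^2w\le\e^4h$, $h\ge\e^2$ and $t^2\lesssim h$.

\smallskip
{\it Case 2: $|d(x_0)|\le h$.} Take $k$ bases of (C) within $O(h)$ of $x_0$, whose left endpoints are consecutive points of $2h\Z$. On all of them $|d|\le C_2h$, if $C_2$ is large. For each such base $I$, choose $t=w_0$ if $\max_I|d|\le2w_0$. Otherwise choose the scale with $t<\max_I|d|\le2t$. Since $J\le2w/w_0\le2/h$ and $w_0\le t\lesssim h$, we have
$$
\eta\lesssim\frac{\e^2}{\sqrt{w_0t}}+\frac{\e^2}h\lesssim\frac{\e^2}{\sqrt{w_0t}} .
$$
With the first choice of $t$, Lemma \ref{window}(i) gives $\min_I|G|\lesssim\e^2$. With the second, Lemma \ref{window}(ii) gives $\max_I|G|\lesssim\e^4/w_0\le\e^2$.

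We have found $k$ points, at least $h$ apart and within $O(h)$ of $x_0$, at which $|G|\lesssim\e^2$. Lagrange interpolation at these points gives $|G(x_0)|\lesssim\e^2+h^k=2\e^2$. $\square$

\medskip
\noindent{\bf Completion of the proof of Theorem \ref{main}(a).} The number $N$ is nondecreasing in $\delta$, so we may assume $\e^{2+1/k}\le\delta\le\e^{1+1/k}$. Put $\lambda=\delta/\e^2$, and choose $\ell,w$ with $\ell/w=\lambda^2$ as follows:
$$
\begin{array}{l|c|c|l}
\text{range}&\ell&w&D(\ell,w)\\ \hline
\e^{2+1/k}\le\delta\le\e^2&h&h/\lambda^2&\lambda^2/h=(\delta/\Delta_0)^2\\
\e^2\le\delta\le\e^{2-1/k}&h&h/\lambda^2&\lambda^4/h=(\delta/\Delta_1)^4\\
\e^{2-1/k}\le\delta\le\e^{3/2}&\lambda^{-2}&\lambda^{-4}&\lambda^6=(\delta/\Delta_2)^6\\
\e^{1+1/r}\le\delta\le\e^{1+1/(r+1)}&\delta^2/\e^2&\e^2&\ell^{r(r+1)/2}/w^{r+1}=(\delta/\Delta_r)^{q_r}
\end{array}
$$
The last two rows are needed only for $k\ge3$. In the last row $2\le r<k$, and $\ell^{r+1}\le w\le\ell^r$. In every row $\ell\le h$ and $\e^2\le w\le1$. So Proposition \ref{upper} gives a scheme with error $O(\e)$ and the number of measurements in \eqref{formula}. Replacing $\e$ by a small constant multiple of itself completes the proof. $\square$

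\section{The Remaining Cases}\label{sec.other}

We keep the localization, the reconstruction rule and the notation $h,s$ of Section \ref{sec.upper}. As there, it is enough to obtain an error $O(\e)$.

\subsection{Large Measurement Errors}

To prove the upper bound in Theorem \ref{main}(b), we may write $\delta=\e\sqrt{mh}$ with $1\le m\le1/h$. Choose dyadic numbers $\sigma_2\le\sigma_1\le1$ with $\sigma_1\asymp\sqrt{mh}$ and $\sigma_2\asymp mh$.

On a cube of side $\sigma\le1$ in $\R^n$, a bounded subset of $C^k$ has a uniform $t$-net whose cardinality has logarithm $O(\sigma^nt^{-n/k}+\log(1/t))$, for $t\le\frac12$. This follows from the classical bound of \cite{KT} after subtracting the Taylor polynomial and rescaling.

Let $U\subset[-1,1]^2$ be a dyadic square with side in $[\sigma_2,\sigma_1]$. Approximate $f_0$ and $f_1$ on $U$ uniformly to within $\e$. If the side is $\sigma_2$, also approximate $g$ over $U$ to within $\e^2$. This yields a set $\mathcal N_U\subset L^2(U)$ with
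$$
\log|\mathcal N_U|\lesssim m+\log(1/\e).
$$
Since $\e\sigma_1\asymp\e\sqrt{\sigma_2}\asymp\delta$, it approximates $f|_U$ to within $O(\delta)$ whenever $U$ misses the edge or has side $\sigma_2$.

As measurements take all normalized differences of distinct elements of $\mathcal N_U$, for all such $U$. The logarithm of their number is $O(m+\log(1/\e))$. Suppose that $F,\tilde F\in\mathcal N_U$ approximate $f|_U,\tilde f|_U$. If $F\ne\tilde F$, the measurement in the direction $F-\tilde F$ shows that $|F-\tilde F|_2\lesssim\delta$. In either case $\|f-\tilde f\|_{L^2(U)}\lesssim\delta$.

Now start with the squares of side $\sigma_1$. Subdivide every square that meets one of the two edges, stopping at side $\sigma_2$. The edges meet $O(1/\sigma)$ squares of side $\sigma$. So the resulting partition has $O(\sigma_1^{-2}+\sigma_2^{-1})=O(1/(mh))$ squares, and the last estimate applies to each of them. The total squared error is $O(\delta^2/(mh))=O(\e^2)$. This completes the proof of Theorem \ref{main}. $\square$

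\subsection{Functions of One Variable}

To prove the upper bound in Theorem \ref{main1}, we may write $\delta=\e^2/\sqrt w$ with $\e^2/s\le w\le s$. We need a scheme with $O(1/w)$ measurements.

Omit the variable $x$ from Section \ref{sec.upper}. Windows become intervals, and $d,G$ become numbers. The proof of Lemma \ref{window} applies with $\eta=\delta\sqrt{J/t}+Jt^k$. Family (A) has $O(1/s)$ members. Since $\delta\le\e\sqrt s$, it again reduces the problem to bounding $G$ when $|d|\le C_1s$, as in \eqref{slice}.

Put $w_0=\min(w,h)$, so that $w_0\ge\e^2$ and $w^2\le w_0$. Use the stacks of scales $t=2^iw_0\le C_1s$, with $J=\lceil w/\sqrt{w_0t}\rceil\le2w/w_0$. Their number is at most a constant times
$$
\sum_t\Bigl(1+\frac1w\sqrt{\frac{w_0}t}\Bigr)\lesssim\log\frac1\e+\frac1w\lesssim\frac1w .
$$
If $|d|\le2w_0$, part (i) of the lemma with $t=w_0$ gives $|G|\lesssim\delta\sqrt w+ww_0^k\lesssim\e^2$. Otherwise take the scale with $t<|d|\le2t$. Part (ii) gives
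$$
|G|\lesssim\delta^2J+J^2t^{2k+1}\lesssim\frac{\e^4}{w_0}+t^{2k+1}+\frac{w^2}{w_0}t^{2k}\lesssim\e^2 .
$$
This completes the proof of Theorem \ref{main1}. $\square$

\section{Some questions and comments}

1. What replaces \eqref{formula} in three or more variables? The argument of Section \ref{sec.lower} would call for sharp analogues of Lemma \ref{average} for polynomial hypersurfaces.

\smallskip
2. How much is gained by choosing the measurements adaptively? The proof of \eqref{info} uses the independence of the measurements from the polynomial $P_a$, and an adaptive scheme can try to learn this polynomial first.

\smallskip
3. The exponents above $2$ depend on the errors being arbitrary within their bound. By \eqref{theta}, rounding leaves exponentially little information in a signal much weaker than $\delta$, and this is why high moments of $Z_v$ govern the answer. Our results make no claim about independent random errors.

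\end{document}
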